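# Counting the degrees of freedom lost in subsymbolic learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Apolloni and Malchiodi suggested that learning a neural network costs a sample about one degree of freedom per weight. At a single sample size this fails, since the VC dimension can far exceed the number $W$ of weights. We ask whether it holds on average over the sample sizes, that is, whether $M$ independent examples from an unknown distribution can be predicted with $O(W\log M)$ mistakes. For threshold networks it does. For deep ReLU and sigmoid networks it does not: the coefficient of $\log M$ can be of order $W^2/\log W$. A bounded number of unlabelled points per example restores the count $O(W)$, with no assumption on the distribution. For ReLU networks we obtain the sharp constant per weight, and for a family of networks with one trained layer we determine the whole trade-off between unlabelled points and mistakes.

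*Keywords:* Computational learning; Degrees of freedom; Mistake bounds; Unlabelled data; Neural networks

## 1. Introduction

Learning a half-space of $\mathbb R^n$ from $m$ random examples leaves an error of about $n/m$. One would expect the $r$ facets of a polyhedron to leave $r$ times as much. They can leave more. For $n\ge4$ these polyhedra have Vapnik–Chervonenkis (VC) dimension of order $rn\log r$ [13], and for each large $m$ some distribution forces an error of order $rn\log r/m$.

Apolloni and Malchiodi [4] describe the cost of learning through degrees of freedom. In their account $\mu$ sample points act as sentinels of the hypothesis, and the error is governed by a Beta law of mean $\mu/(m+1)$. The largest number of sentinels is the *detail* of the class. For $r$ crisp neurons of fan-in $n$ they propose the bound $r\times n$, leaving aside the effect of smooth activations. They also observe that a known distribution may spare more sentinels as the accuracy grows, and call this a *production prize*.

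One degree of freedom per weight cannot be right at every sample size. Besides the polyhedra, there are threshold networks of VC dimension $\Omega(W\log W)$ [22] and sigmoid networks of VC dimension $\Omega(W^2)$ [21]. But these lower bounds choose a new distribution for each $m$. We therefore ask:

*With the distribution and the target held fixed, how many degrees of freedom does a network lose on average as the sample grows?*

If $e_m$ is the expected error at size $m$, the loss at that size is $(m+1)e_m$. Its logarithmic average over $m<M$ is the expected number of mistakes in $M$ successive predictions, divided by $\ln M$. We call the best worst-case limit of this ratio the *mean detail*, and prove the following.

- For crisp neurons the proposed count is right up to a constant. A network of $r$ threshold neurons of fan-in $n$ can be learnt with at most $4r(n+1)(1+\ln M)$ expected mistakes (Corollary 1).
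- For deep ReLU and sigmoid networks it is wrong. The mean detail can be $\Omega(W^2/\log W)$ (Theorem 2).
- With $K$ points per label, for a large enough constant $K$, the mean detail of all these networks falls to $O(W)$. For ReLU networks its limit is at most $W/(2\ln2)$, and the constant is optimal (Theorem 3).
- For a family of networks with $k$ trained weights and depth of order $L$, the mean detail is $\Theta(k+kL/\log(KL))$ for every $K\ge1$ (Theorem 4).

The prediction model is that of Haussler, Littlestone and Warmuth [20], whose algorithm bounds the mean detail by the VC dimension. Following Antos and Lugosi [3], Bousquet et al. [9] showed that the best upper limit of $me_m$ for a fixed distribution is, up to constants, the *VCL dimension*. They also showed that knowing the distribution does not improve it. Our results show that both conclusions change when the upper limit is replaced by the average.

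The number of weights is known to govern learning curves under special distributions [1,23] and on average over a prior [19]. It does so too when all the points are given in advance, by halving over the possible labellings [6]. With only $K$ points per label, however, restarting that method gives $O(W\log^2M/\log K)$. For an unknown distribution, the closest earlier tool we know is the sequential cover of Wu et al. [25], of logarithmic size $O(d\log^2M)$ in VC dimension $d$. Our Basic Lemma gives expected code length $O(d\log M)$.

Gains from unlabelled data were proved in [17] by comparing learners one distribution at a time. Here both learners face their worst distributions.

Section 2 defines the mean detail and gives two tools for bounding it. Section 3 treats labelled samples, and Section 4 the effect of unlabelled points. Section 5 lists what remains open. No result of [4] is used in the proofs.

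## 2. Mean detail of classes of boolean functions

A concept class $\mathbf C$ is a nonempty set of boolean functions on a set $\mathbf X$. We make the usual measurability assumptions and disregard running time. Biases count as weights, $\log$ is to base 2, and $H_M=1+\frac12+\dots+\frac1M$.

**Definition 1.** Fix an integer $K\ge1$, a distribution $P$ and a target $c\in\mathbf C$. In round $t$ a possibly randomised learner receives a point $X_t$, guesses its label, and is told $c(X_t)$. It then receives $K-1$ unlabelled points. All points are independent with law $P$. By $K=\infty$ we mean that the learner is told $P$. We write $e_m$ for the probability of a wrong guess in round $m+1$, and $E_M=\sum_{m<M}e_m$.

**Definition 2.** The *mean detail* of $\mathbf C$ at ratio $K$ is
$$\mu_K(\mathbf C)=\inf_{\text{learners}}\ \sup_{P,\,c}\ \limsup_{M\to\infty}\frac{E_M}{\ln M}.$$

**Fact 1.** $\mu_\infty\le\dots\le\mu_2\le\mu_1\le d_{VC}(\mathbf C)$.

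**Proof.** Unlabelled points can be ignored, or simulated if $P$ is known. The one-inclusion algorithm has $e_m\le d_{VC}(\mathbf C)/(m+1)$ [20]. □

**Remark 1.** If $E_M\le(\mu+o(1))\ln M$, the sizes $m$ with $(m+1)e_m>\Lambda\mu$ have upper logarithmic density at most $1/\Lambda$. So an upper bound on the mean detail describes most sample sizes.

Upper bounds will come from probability forecasts.

**Definition 3.** A *forecaster* announces a probability $q_t$ on $\{0,1\}$ in place of a guess. Its *code length* is $\ell_M=\sum_{t\le M}\log\bigl(1/q_t(c(X_t))\bigr)$.

**Lemma 1** (cf. [10]). *Every forecaster yields a learner with $E_M\le\frac12\mathbb E\,\ell_M$.*

**Proof.** Guess 1 with probability $\min\{1,\frac12\log(1/q_t(0))\}$. Since $q_t(0)q_t(1)\le\frac14$, the probability of a mistake on either label $y$ is at most $\frac12\log(1/q_t(y))$. □

Lower bounds will come from shattered sets that recur at all scales. Consider arrays of bits $\beta=(\beta_{j,t,i})$ with $1\le j\le k$, $t\ge1$ and $1\le i\le b$. We regard $j$ as a tree and $t$ as a depth. Let $\beta_{j,<t}$ be the string of the $b(t-1)$ bits of tree $j$ at depths less than $t$.

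**Definition 4.** A *$(k,b)$-forest* in $\mathbf C$ consists of points $x(j,v,i)$, where $v$ ranges over the binary strings of length divisible by $b$, and concepts $c_\beta\in\mathbf C$ such that
$$c_\beta\bigl(x(j,\beta_{j,<t},i)\bigr)=\beta_{j,t,i}\qquad\text{for all }\beta,j,t,i.$$
The forest is *blank* if each $c_\beta$ vanishes at all its other points.

A $(1,b)$-forest is an infinite $b$-VCL tree in the sense of [9], with every branch realised by a concept.

**Example 1.** For $n\ge2$, intersections of $r$ half-spaces of $\mathbb R^n$ contain an $(rn,1)$-forest. Take a polyhedron with $r$ facets. Through $n$ affinely independent interior points of each facet draw short segments orthogonal to it. Small motions of the facets cut these $rn$ segments at independently chosen thresholds. On each segment, let a node hold the midpoint of its interval and pass the two outer closed thirds to its children.

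**Lemma 2.** *Suppose that $\mathbf C$ contains a $(k,b)$-forest.*

(i) *For finite $K$, $\displaystyle\mu_K(\mathbf C)\ge\frac{kb}{4\ln(1+Kb)}$.*

(ii) *If the forest is blank, $\displaystyle\mu_\infty(\mathbf C)\ge\frac{k}{\ln2}\Bigl(\frac12-\frac b{2^b-1}\Bigr)$.*

**Proof.** Fix a learner and draw the bits of $\beta$ independently and uniformly.

(i) Put $\rho=1+Kb$ and $p_t=(\rho-1)\rho^{-t}/(kb)$. Let $P_\beta$ be the law of $x(j,\beta_{j,<t},i)$ when the triple $(j,t,i)$ is drawn with probability $p_t$. Generate all the points from such triples, independently of $\beta$.

Fix a triple. The deeper triples of the same tree have total probability $p_t/K$. So in each round our triple is the labelled draw with probability $p_t$, while a deeper one occurs among the $K$ draws with probability at most $p_t$. With probability at least $\frac12$, the first guess on our triple therefore precedes all deeper triples of its tree. This event is independent of $\beta$, and on it nothing the learner has seen depends on $\beta_{j,t,i}$. Hence that guess is wrong with probability at least $\alpha=\frac14$.

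Let $M_h=\lceil h/p_h\rceil$. For given $\beta$, let $Y_h(\beta)$ be the expected number of triples of depth at most $h$ whose first guess is wrong and is made by round $M_h$. Then $Y_h\le E_{M_h}$, $0\le Y_h\le kbh$, and
$$\mathbb E_\beta Y_h\ge kbh(\alpha-e^{-h}).$$
By the reverse Fatou lemma, some $\beta$ has $\limsup Y_h/h\ge kb\alpha$. Since $\ln M_h\sim h\ln\rho$, the claim follows.

(ii) Let $P$ give each point of depth $t$ in the forest the mass $p_t=2^{-b(t-1)}/(kb\,t(t+1))$. This distribution does not depend on $\beta$.

Consider the first guess on $x=x(j,\beta_{j,<t},i)$. If all deeper points of tree $j$ had been shown with label 0, the history would be independent of $\beta_{j,t,i}$, and the guess would be wrong with probability $\frac12$. The true history differs only if a deeper point on the branch of $\beta$ precedes $x$. Those points have total mass at most $bp_t/(2^b-1)$. So the guess is wrong with probability at least $\alpha=\frac12-b/(2^b-1)$. Conclude as in (i), now with $\ln M_h\sim hb\ln2$. □

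## 3. Learning from labelled examples alone

### 3.1. Basic results

Mistake bounds for single neurons cannot simply be added, because the outputs of hidden neurons are never revealed. Code lengths can be added. We therefore start by bounding the code length for an arbitrary VC class.

The forecaster counts labellings on a bank of unlabelled points. A related potential, controlled by a leave-one-out estimate on such a bank, is used for prediction with abstention in [7].

**Lemma 3** (Basic Lemma). *If $d_{VC}(\mathbf C)\le d$, there is a forecaster for $K=1$ with $\mathbb E\,\ell_M\le8dH_M$ for all $P$, $c$ and $M$.*

**Proof.** We use the density theorem of [20]: a set $U\subseteq\{0,1\}^u$ of VC dimension at most $d$ contains at most $d\,\#U$ unordered pairs at Hamming distance 1.

Let $U_i$ be the projection of a nonempty $U$ that deletes coordinate $i$, and put $a_i=1-\#U_i/\#U$. Then $0\le a_i\le\frac12$, and the density theorem says $\sum_ia_i\le d$. Since $-\log(1-a)\le2a$ on $[0,\frac12]$,
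$$\sum_{i=1}^u\log\frac{\#U}{\#U_i}\le2d.$$
For a nonempty $V\subseteq\mathbf C$, let $f_V(u)$ be the expected logarithm of the number of labellings that $V$ induces on $u$ independent points. By exchangeability,
$$f_V(u)-f_V(u-1)\le2d/u.\tag{1}$$

Treat the odd and the even rounds separately. At the $(t+1)$th round of one parity, let $V_t$ be the set of concepts consistent with the $t$ earlier examples *of that parity*. Let $Z_1,\dots,Z_t$ be the first $t$ points *of the other parity*, whose labels we ignore. Let $n_y$ be the number of labellings of $Z_1,\dots,Z_t$ by those concepts of $V_t$ that give the current point the label $y$. Announce
$$q(y)=\frac{n_y}{n_0+n_1}.$$
On histories that make $V_t$ empty, announce $\frac12$.

Put $F(t,u)=\mathbb E f_{V_t}(u)$. The class $V_t$ is independent of the current point and of the $Z_i$, so $\mathbb E\log(n_0+n_1)=F(t,t+1)$. The class $V_{t+1}$ is independent of the $Z_i$, so for the true label $y$ we have $\mathbb E\log n_y=F(t+1,t)$. Applying (1) twice, the expected cost of the round is
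$$F(t,t+1)-F(t+1,t)\le F(t,t)-F(t+1,t+1)+\frac{4d}{t+1}.$$
The right side telescopes, with $F(0,0)=0$ and $F\ge0$. Each parity thus costs at most $4dH_M$. □

**Definition 5.** For $j=1,\dots,r$, let $\mathbf C_j$ be a class on $\mathbf X\times\{0,1\}^{j-1}$. A choice of gates $c_j\in\mathbf C_j$ defines
$$y_j(x)=c_j\bigl(x,y_1(x),\dots,y_{j-1}(x)\bigr).$$
The *circuit class* over $\mathbf C_1,\dots,\mathbf C_r$ is the set of the resulting functions $y_r$.

**Theorem 1.** *A circuit class has a learner for $K=1$ such that, for all $P$, $c$ and $M$,*
$$E_M\le4H_M\sum_{j=1}^rd_{VC}(\mathbf C_j).$$

**Proof.** Given $X_1,X_2,\dots$, generate a random array $(y_{j,t})$ column by column, and within column $t$ in order of $j$. Draw $y_{j,t}$ from the forecaster of Lemma 3 for $\mathbf C_j$, run on the points $(X_s,y_{1,s},\dots,y_{j-1,s})$, $s\le t$, and the labels $y_{j,s}$, $s<t$. The law of the first $t$ columns depends only on $X_1,\dots,X_t$.

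In round $t$, announce the conditional law of $y_{r,t}$ given that the earlier entries of row $r$ equal the observed labels. Then $2^{-\ell_M}$ is the probability that the first $M$ entries of row $r$ are the true labels. This is at least the probability of the whole true array $(y_j(X_t))$, for any gates computing $c$. So $\ell_M$ is at most the sum of the code lengths of the $r$ forecasters along that array.

Along the true array, the points of gate $j$ are independent, identically distributed and labelled by $c_j$. Apply Lemma 3 to each gate, and then Lemma 1. □

### 3.2. Crisp and real-valued neurons

**Corollary 1.**

(i) *A feedforward architecture of $r$ threshold neurons of fan-in $n$ has a learner with $E_M\le4r(n+1)H_M$.*

(ii) *For $n\ge2$, intersections of $r$ half-spaces of $\mathbb R^n$ have $rn/(4\ln2)\le\mu_1\le4r(n+1)$.*

(iii) *Networks with $n$ inputs, one hidden layer of $r$ ReLU neurons and a threshold output have $\mu_1\le8r(n+1)+4$.*

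**Proof.** Each gate in (i) has VC dimension at most $n+1$. In (ii) the final conjunction is a fixed gate, of dimension 0. The lower bound follows from Example 1 and Lemma 2.

In (iii), let $r$ threshold gates report which hidden neurons are active. The output is then a threshold function of the $r(n+1)$ quantities $y_j$ and $y_jx_i$, so the last gate has dimension at most $r(n+1)+1$. □

**Remark 2.** Averaging is necessary in (ii), even for a fixed distribution. Let $n\ge2r\ge8$. By [13], some $b=\Omega(rn\log r)$ points $x_i\in\mathbb R^{n-r}$ are shattered by $r$ strict affine inequalities, and we may avoid ties. Consider the polyhedra
$$\{(x,z)\in\mathbb R^{n-r}\times\mathbb R^r:\theta_j(x)>z_j\text{ for all }j\},$$
with $\theta_j$ affine. For any $\theta^0$, the points $(x_i,\theta^0(x_i))$ receive every labelling on an open set of parameters arbitrarily near $\theta^0$. Nested closed balls give a $(1,b)$-forest. By the lower bound of [9], every learner then has $me_m=\Omega(rn\log r)$ infinitely often on some distribution realisable in their sense.

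Depth changes the picture once neurons pass on real values. The next construction combines the oscillating networks behind VC lower bounds [5,21] with the self-similarity used in [3,9].

**Theorem 2.** *Let $k\ge1$, $L\ge5$ and $b=\lfloor(L-3)/2\rfloor$. There are a ReLU architecture with $k+O(L)$ weights and a logistic sigmoid architecture with $O(k+L)$ weights whose classes contain $(k,b)$-forests. The ReLU forest is blank. In particular, for $k=L$ both classes have*
$$\mu_K=\Omega\bigl(W^2/\log(KW)\bigr).$$

**Proof.** The input is $(x,u,a)\in\mathbb R^{k+2}$. The network forms $z=\langle\theta,x\rangle-u$ and outputs 1 when $\Phi(z,a)>0$, where $\Phi$ is a continuous function computed with $O(L)$ weights.

*ReLU neurons.* Put $z_0=z_+$,
$$z_{i+1}=2(z_i)_+-4(z_i-a/2)_++2(z_i-a)_+,\qquad\Phi=z_L-a/2.$$
Let $a>0$. Then $\Phi<0$ for $z\notin[0,a]$. For $\xi\in[0,1]$ we have $\Phi(a\xi,a)=a\varphi(\xi)$, where $\varphi$ vanishes and changes sign exactly at the odd multiples of $2^{-L-1}$. Put $\gamma=\frac34\,2^{-L}$.

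*Sigmoid neurons.* The function
$$Q(y)=\bigl(\sigma(1+y)+\sigma(1-y)-2\sigma(1)\bigr)/\sigma''(1)=y^2+O(y^4)$$
uses two neurons. Put $z_0=z/2$, $a_0=a$,
$$z_{i+1}=2Q(z_i)-Q(a_i),\qquad a_{i+1}=Q(a_i),\qquad\Phi=z_L.$$
Linear combinations are absorbed into the weights of the next layer. Let $z=a\xi$ with $\xi\in[0,1]$, and let $a\downarrow0$. Then $a_i\to0$ through positive values, and each step maps the limit $w$ of $z_i/a_i$ to $2w^2-1$. Hence
$$\Phi(a\xi,a)/a_L\to\varphi(\xi)=\cos\bigl(2^L\arccos(\xi/2)\bigr).$$
On $[0,1]$ the phase moves at speed between $2^L/2$ and $2^L/\sqrt3$. Put $\gamma=\frac32\pi\,2^{-L}$.

*Shattering.* In both cases, every closed subinterval of $[0,1]$ of length $4\gamma$ contains three consecutive zeros of $\varphi$, spaced more than $\gamma$ apart. It therefore contains a closed interval of length $\gamma$ on which $\varphi$ has either prescribed strict sign. Also $4^b\gamma\le1$.

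Given $y\in\{0,1\}^b$, start from $I_b=[0,4^b\gamma]$. For $i=b,\dots,1$, choose a closed interval $I_{i-1}\subset I_i$ of length $4^{i-1}\gamma$ on which $\varphi(4^{1-i}\xi)$ is positive if $y_i=1$ and negative if $y_i=0$. Pick $\xi_y\in I_0$.

*The forest.* We attach a nondegenerate compact interval $J_v$ to each string $v$, starting with $[0,1]$. Let $u$ be the midpoint of $J_v$. Take $a>0$ so small that $[u,u+4^ba]\subset J_v$ and that $\Phi(a\xi_y,4^{i-1}a)$ has the sign of $\varphi(4^{1-i}\xi_y)$ for all $y$ and $i$. Set
$$x(j,v,i)=(\mathbf e_j,u,4^{i-1}a),$$
where $\mathbf e_j$ is the $j$th unit vector. By continuity these signs persist for $\theta_j$ in a compact interval $J_{vy}\subset J_v$ around $u+a\xi_y$. Different $y$ give disjoint intervals.

Let $c_\beta$ have weights $\theta_j\in\bigcap_tJ_{\beta_{j,<t}}$. This is a forest. In the ReLU case $\theta_j\notin J_v$ forces the label 0 at $x(j,v,i)$, so the forest is blank. The last claim is Lemma 2(i). □

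For ReLU networks $d_{VC}=O(W^2)$ [16], so at $K=1$ Theorem 2 is tight up to a factor $\log W$.

## 4. How many unlabelled points does the prize need?

### 4.1. A bounded ratio suffices

We shall organise the class into a tree of bounded branching, grown as the unlabelled points arrive. This is an online form of Chazelle's hierarchical cuttings [11].

**Definition 6.** A *sketch* is a function $\pi:\mathbf X\to\{0,1,?\}$. Its *doubt region* is $\pi^{-1}(?)$. It *fits* $c$ if it equals $c$ outside that region.

An *$(N,R,s)$-refiner* for $\mathbf C$ maps every $s$-tuple of unlabelled points to a list of at most $N$ sketches, and assigns to each $c\in\mathbf C$ a member $\pi_c$ of the list that fits it. For every $c$ and every distribution $Q$, a tuple drawn from $Q^s$ must give $\mathbb E\,Q(\pi_c=\,?)\le1/R$.

**Lemma 4.** *Let $T\ge2$ be an integer, and let $\mathbf C$ have an $(N,2T,s)$-refiner. For every finite $K$ there is a learner such that, for all $P$, $c$ and $M$,*
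$$E_M\le T+\frac{\log N+4sT/K}{2\ln T}\,\ln M.$$

**Proof.** Epoch 0 consists of rounds $1,\dots,T$, and epoch $j\ge1$ of the rounds $T^j<t\le T^{j+1}$. We keep a weighted list of sketches. It starts with the constant sketch "?", of weight 1.

At the start of epoch $j\ge1$, consider the $u\ge KT^j/2$ points, labelled or not, received in epoch $j-1$. Take each current sketch $\pi$, with doubt region $G$. If fewer than $s$ of the points lie in $G$, keep $\pi$. Otherwise apply the refiner to the first $s$ that do. Each sketch $\pi'$ it returns gives a child of $\pi$, equal to $\pi'$ on $G$ and to $\pi$ elsewhere. The children replace $\pi$ and share its weight equally.

At a point, a sketch gives probability 1 to its value, or probability $\frac12$ to each label if it is in doubt. We announce the weighted average of these forecasts. We then multiply each weight by the probability that its sketch gave to the true label. After $M$ rounds the total weight is $2^{-\ell_M}$.

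Follow the chain of sketches assigned to $c$. All of them fit $c$. Let $G_j$ be the doubt region of the one used in epoch $j$. If round $M$ lies in epoch $J$, the final weight of this chain shows that
$$\ell_M\le J\log N+\sum_{j=0}^J\#\{t\text{ in epoch }j:X_t\in G_j\}.\tag{2}$$

Put $p_j=P(G_j)$. The points of epoch $j-1$ are independent of $G_{j-1}$. Given that at least $s$ of them fall in it, the first $s$ are independent with law $P(\cdot\mid G_{j-1})$. For the opposite event we use
$$p\,\Pr(\mathrm{Bin}(u,p)<s)=\sum_{i=1}^s\frac i{u+1}\Pr(\mathrm{Bin}(u+1,p)=i)\le\frac s{u+1}.$$
Therefore
$$\mathbb Ep_j\le\frac{\mathbb Ep_{j-1}}{2T}+\frac{2s}{KT^j},\qquad\text{and so}\qquad T^j\,\mathbb Ep_j\le2^{-j}+\frac{4s}K.$$

Epoch $j$ has at most $T^{j+1}$ rounds, and their points are independent of $G_j$. Since $p_0=1$, (2) gives
$$\mathbb E\,\ell_M\le2T+J(\log N+4sT/K).$$
Finally $J\le\ln M/\ln T$, and Lemma 1 applies. □

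We now consider classes $\{c_\theta:\theta\in\mathbb R^W\}$ on $\mathbb R^n$. Call such a class *semialgebraic* if $\{(x,\theta):c_\theta(x)=1\}$ is semialgebraic, and *o-minimal* if this set is definable in an o-minimal expansion of the real field. Threshold and ReLU architectures are semialgebraic. Logistic sigmoid architectures are o-minimal [24].

We use the standard facts that definable families have finite VC dimension and admit definable choice [14]. We also use two decomposition theorems.

**Fact 2** ([12] for semialgebraic classes, [2] in general). *For an o-minimal class there are a constant $A$ and a definable family $\mathcal G$ of subsets of $\mathbb R^W$ with the following property. For any $s\ge1$ inputs, $\mathbb R^W$ is covered by at most $As^{2W-1}$ members of $\mathcal G$, on each of which the labels of those inputs are constant.*

**Fact 3** (Guth [18]). *Given $s$ nonzero polynomials of degree at most $\delta$ on $\mathbb R^W$ and an integer $D\ge1$, there is a nonzero polynomial $g$ of degree at most $D$ such that each connected component of $\{g\ne0\}$ meets at most $As/D$ of their zero sets. Here $A$ depends only on $W$ and $\delta$. The number of components is $O_W(D^W)$.*

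Repeated zero sets are allowed in Fact 3, since adding a different generic hyperplane to each makes them distinct.

**Theorem 3.** *Let $\mathbf C$ have $W$ real parameters. Put $\kappa=W$ if $\mathbf C$ is semialgebraic, and $\kappa=2W-1$ if it is o-minimal. For every $\eta>0$ there are finite constants $K$ and $B$, depending only on $\mathbf C$ and $\eta$, and a learner at ratio $K$ with*
$$E_M\le(\kappa/2+\eta)\log M+B\qquad\text{for all }P,c,M.$$
*Thus $\lim_{K\to\infty}\mu_K\le\kappa/(2\ln2)$. Conversely, for every $\eta>0$ some ReLU architecture has $\mu_\infty\ge(1-\eta)W/(2\ln2)$.*

**Proof.** It suffices to find, for each large $R$, an $(N,R,s)$-refiner with $s$ finite and $\log N\le(\kappa+o(1))\log R$. In Lemma 4 we then take first $T$ and then $K$ large. Constants in this proof depend on $\mathbf C$.

*The o-minimal case.* Each nonempty $\Theta\in\mathcal G$ gives a sketch. Its value at $x$ is the common value of $c_\theta(x)$, $\theta\in\Theta$, if there is one, and "?" otherwise. The doubt regions form a definable family, so they have finite VC dimension.

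Use the cover of Fact 2, chosen definably. Its doubt regions miss all $s$ sample points. By the $\varepsilon$-net theorem [8], for some $s=O(R\log R)$ they all have mass at most $1/(2R)$, with probability at least $1-1/(2R)$. This gives a refiner with $N=O((R\log R)^{2W-1})$.

*The semialgebraic case.* The label is determined by the signs of finitely many polynomials $f_i(x,\theta)$. The target may lie on the zero set of the partitioning polynomial, so we work with
$$F_{x,\varepsilon}(\theta)=\prod_i\bigl(f_i(x,\theta)^2-\varepsilon^2\bigr).$$
For each $x$, this polynomial is nonzero for all small $\varepsilon>0$.

Fix $D$. The components of $\{g\ne0\}$, for $g$ of degree at most $D$, form a semialgebraic family and can be numbered semialgebraically. Given $x_1,\dots,x_s$ and a small $\varepsilon$, apply Fact 3 to the polynomials $F_{x_l,\varepsilon}$, choosing $g$ semialgebraically in the sample and in $\varepsilon$. Call the components $O_{\varepsilon,1},\dots,O_{\varepsilon,N}$, where $N=O(D^W)$ and some may be empty.

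A semialgebraic condition on $\varepsilon$ either holds for all small $\varepsilon>0$ or fails for all of them. Define
$$\Theta_j=\{\theta:\theta\in\overline{O_{\varepsilon,j}}\text{ for all small }\varepsilon\},$$
$$G_j=\{x:F_{x,\varepsilon}\text{ has a zero in }O_{\varepsilon,j}\text{ for all small }\varepsilon\}.$$
The closures cover $\mathbb R^W$ for each $\varepsilon$, so the sets $\Theta_j$ cover it too.

Let $x\notin G_j$ and $\theta,\theta'\in\Theta_j$. For small $\varepsilon$, each $f_i(x,\cdot)$ satisfies one of $f_i\ge\varepsilon$, $|f_i|\le\varepsilon$, $f_i\le-\varepsilon$ throughout $\overline{O_{\varepsilon,j}}$. Take $\varepsilon$ below the nonzero numbers among $|f_i(x,\theta)|$ and $|f_i(x,\theta')|$. Then the signs at $\theta$ and $\theta'$ agree. So one sketch with doubt region $G_j$ fits every $c_\theta$ with $\theta\in\Theta_j$.

Each $G_j$ contains at most $As/D$ sample points. It is also a pointwise limit of sets $\{x:F_{x,\varepsilon}\text{ has a zero in }O\}$, with $O$ a component as above. These sets form a semialgebraic family that does not depend on $s$, and pointwise limits do not increase the VC dimension. By the VC uniform convergence theorem, some $s$ independent of $Q$ gives
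$$\mathbb E\max_jQ(G_j)\le(A+1)/D.$$
Taking $D=\lceil(A+1)R\rceil$ gives a refiner with $N=O(R^W)$.

*The converse.* In Theorem 2 take $L$ large, and then $k$ so large that $k/W$ is close to 1. Apply Lemma 2(ii). □

**Corollary 2.** *The networks of Theorem 2 with $k=L$ have $\mu_1=\Omega(W^2/\log W)$, while $\mu_K\le2W$ for all large $K$. As $W$ grows, the least such $K$ is at least $2^{\Omega(W)}$.*

**Proof.** Combine Theorems 2 and 3. □

### 4.2. The exchange rate

When the trained weights enter piecewise linearly, the refiner can be made explicit. Each of its sketches is guarded by at most $2W$ sample points. The sets used are the prisms of a vertical decomposition, studied in [15].

**Theorem 4.** *Suppose that, for each $x$, the label $c_\theta(x)$ is determined by the signs of at most $\Delta$ affine functions of $\theta\in\mathbb R^W$. Put $\lambda=\log(2W\Delta)$. For every finite $K\ge1$,*
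$$\mu_K=O\Bigl(W+\frac{W\lambda}{\log(1+K\lambda)}\Bigr).$$
*If only the $k$ weights $\theta$ of the ReLU network of Theorem 2 are free, and $L\ge\max\{9,\log k\}$, then*
$$\mu_K=\Theta\Bigl(k+\frac{kL}{\log(KL)}\Bigr).$$
*The constants are absolute.*

**Proof.** Each affine function $h$ of a sample point offers four constraints: $h>0$, $h\ge0$, $-h>0$ and $-h\ge0$. Given $\theta$ and $s$ points, take the set of offered constraints that $\theta$ satisfies. We eliminate the coordinates one at a time.

Each constraint that involves the current coordinate $y$ is a lower or an upper bound on $y$. Select the lower bound that is largest at $\theta$, if there is one. Break ties in favour of strict constraints, and then by a fixed order on the original constraints. Say it reads $y>f$ or $y\ge f$. Replace every other lower bound $y>g$ or $y\ge g$ by $f\ge g$, except that we use $f>g$ when that bound is strict and the selected one is not. Treat upper bounds symmetrically.

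The new constraints hold at $\theta$ and do not involve $y$. Together with the selected ones they imply the old ones. Set the selected constraints aside and pass to the next coordinate.

After $W$ steps, at most $2W$ constraints have been set aside. They define a prism that contains $\theta$ and on which the labels of the sample are constant. The prism is determined by the sequence of original constraints from which the selected ones descend. So at most $N=(4s\Delta+1)^{2W}$ prisms occur as $\theta$ varies. Each gives a sketch, in doubt where the label is not constant on the prism.

Deleting constraints that are never selected leaves the prism unchanged. Hence, among $s+1$ points, at most $2W$ lie in the doubt region obtained from the other $s$. By exchangeability the expected doubt mass is at most $2W/(s+1)$. Taking $s=4WT$ in Lemma 4 gives
$$\mu_K\le\frac{2W\log(17WT\Delta)+16WT^2/K}{2\ln T}.$$
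Choose $T=\lceil\sqrt{1+K\lambda}\,\rceil$. Then $T\ge2$ and $T^2\le8K\lambda$, which proves the first claim.

In the ReLU network, $\Phi(\cdot,a)$ has at most $2\cdot4^L$ linear pieces for every $a$. So we may take $\Delta=4^{L+1}$ and $\lambda=\Theta(L)$. This gives the upper bound. Since $b\ge3$, the two parts of Lemma 2 and Fact 1 give the two terms of the lower bound. □

**Remark 3.** The last class has VCL dimension at least $kb=\Omega(kL)$, as one sees by descending the $k$ trees together. Even without unlabelled points, its mean detail is therefore smaller than its VCL dimension by a factor of order at least $\log L$.

## 5. Conclusions

Averaged over the sample sizes, the count of one degree of freedom per weight is right, up to a constant, for threshold networks and for ReLU networks with one hidden layer. Deep networks of real-valued neurons can lose almost quadratically more. For them the production prize is real, and a bounded number of unlabelled points per label brings the loss back to $O(W)$.

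Three questions are left open.

1. The largest mean detail $\mu_1$ of a fully trained ReLU network lies between orders $W^2/\log W$ and $W^2$. We have not closed this gap.
2. Theorem 3 gives no explicit value of $K$. Corollary 2 only shows that it must sometimes be exponential in $W$.
3. We do not know whether Theorem 3 extends to every class that induces $O(s^\kappa)$ labellings on $s$ points. Our proof needs the geometry of the parameter space.

## References

[1] S. Amari, A universal theorem on learning curves, *Neural Networks* 6 (1993) 161–166.

[2] A. Anderson, Combinatorial bounds in distal structures, *J. Symbolic Logic*; arXiv:2104.07769.

[3] A. Antos, G. Lugosi, Strong minimax lower bounds for learning, *Mach. Learning* 30 (1998) 31–56.

[4] B. Apolloni, D. Malchiodi, Gaining degrees of freedom in subsymbolic learning, *Theoret. Comput. Sci.* 255 (2001) 295–321.

[5] P.L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, *J. Mach. Learning Res.* 20 (63) (2019) 1–17.

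[6] S. Ben-David, E. Kushilevitz, Y. Mansour, Online learning versus offline learning, *Mach. Learning* 29 (1997) 45–63.

[7] M. Blanchard, E. Edelman, S. Goel, S. Narayanan, J. Yu, Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections, arXiv:2611.28579, 2026.

[8] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *J. ACM* 36 (1989) 929–965.

[9] O. Bousquet, S. Hanneke, S. Moran, J. Shafer, I. Tolstikhin, Fine-grained distribution-dependent learning curves, *Proc. COLT*, 2023; arXiv:2208.14615.

[10] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, M. Warmuth, How to use expert advice, *J. ACM* 44 (1997) 427–485.

[11] B. Chazelle, Cutting hyperplanes for divide-and-conquer, *Discrete Comput. Geom.* 9 (1993) 145–158.

[12] B. Chazelle, H. Edelsbrunner, L. Guibas, M. Sharir, A singly exponential stratification scheme for real semi-algebraic varieties and its applications, *Theoret. Comput. Sci.* 84 (1991) 77–105.

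[13] M. Csikós, A. Kupavskii, N.H. Mustafa, Optimal bounds on the VC-dimension, arXiv:1807.07924, 2018.

[14] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[15] E. Ezra, S. Har-Peled, H. Kaplan, M. Sharir, Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location, *Discrete Comput. Geom.* 64 (2020) 109–173.

[16] P. Goldberg, M. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, *Mach. Learning* 18 (1995) 131–148.

[17] A. Golovnev, D. Pál, B. Szörényi, The information-theoretic value of unlabeled data in semi-supervised learning, *Proc. ICML*, 2019.

[18] L. Guth, Polynomial partitioning for a set of varieties, *Math. Proc. Cambridge Philos. Soc.* 159 (2015) 459–469.

[19] D. Haussler, M. Kearns, R. Schapire, Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension, *Mach. Learning* 14 (1994) 83–113.

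[20] D. Haussler, N. Littlestone, M. Warmuth, Predicting {0,1}-functions on randomly drawn points, *Inform. and Comput.* 115 (1994) 248–292.

[21] P. Koiran, E.D. Sontag, Neural networks with quadratic VC dimension, *J. Comput. System Sci.* 54 (1997) 190–198.

[22] W. Maass, Neural nets with superlinear VC-dimension, *Neural Comput.* 6 (1994) 877–884.

[23] M. Opper, Learning and generalization in a two-layer neural network: the role of the Vapnik–Chervonenkis dimension, *Phys. Rev. Lett.* 72 (1994) 2113–2116.

[24] A.J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* 9 (1996) 1051–1094.

[25] C. Wu, M. Heidari, A. Grama, W. Szpankowski, Expected worst case regret via stochastic sequential covering, *Trans. Mach. Learning Res.*, 2023.
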